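# On the Limits of Self-Supervised Pre-training: Exact Minimax Risk of Linear Probes and a Width Threshold at $n^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tinati and Tu (2026) computed the limiting risk of a minimum-norm least-squares probe fitted with $n$ labels on a representation pre-trained by $M$-estimation. We determine how far this risk can be lowered by *any* change to pre-training, including the loss, the architecture and the width $p$. We find the exact local asymptotic minimax constant for every limit $\kappa\in[0,\infty]$ of $p/n^2$.

If $p=o(n^2)$, no representation does better than keeping or discarding each eigendirection of the pre-training error. If $p\gg n^2$, a frozen representation attains, for a given task with Gaussian noise, the efficiency bound for all estimators that use both samples. In between, the constant solves a finite-dimensional variational problem, and the optimal probe can interpolate its labels on only part of the input space. The lower bound assumes nothing about the learned features beyond square integrability. It rests on a zero–one law for leverage scores.

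## 1 Introduction

A common use of self-supervised pre-training is to freeze the learned representation and fit a linear probe on labeled data. Tinati and Tu (2026) analyzed this pipeline with $m$ unlabeled and $n$ labeled samples as $m/n\to\alpha$. In their regular case, $n$ times the excess risk converges in distribution to

$$\sigma^2k+\alpha^{-1}\|\mathcal L(Z)\|_{L^2}^2. \tag{1.1}$$

Here $k$ is the effective feature dimension, $Z$ is the Gaussian limit of the pre-training error, and $\mathcal L$ maps that error to the part of the target missed by the features. Comparing (1.1) with training on the labels alone, they find a crossover value $\alpha_0$ above which pre-training helps. They also propose using such formulas to design better pre-training.

Formula (1.1) describes one family of procedures, so it does not say what the best design achieves. A designer could widen the encoder, append heavy-tailed or sparse features, or exploit the implicit regularization of the minimum-norm solution. We ask: *how small can the limit in (1.1) be made, and can the crossover be removed?*

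**Our contribution.** We answer both questions exactly. With efficient pre-training, the mean of (1.1) is $\sigma^2k+\sum_j\lambda_j$, where the $\lambda_j$ are the eigenvalues of the covariance of $\alpha^{-1/2}\mathcal L(Z)$. The optimal value over all pre-training procedures of width $p$ is as follows.

| Width | Optimal limiting scaled risk |
|---|---|
| $p=o(n^2)$ | $\sigma^2k+\sum_j\min\{\lambda_j,\sigma^2\}$ |
| $p\sim\kappa n^2$ | the variational formula (5.2) |
| $p\sim \kappa n^2$, $\kappa$ large | $\sigma^2k+\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+\lambda_j}+\frac{\sigma^2}{\kappa}$ |
| $p/n^2\to\infty$ | $\sigma^2k+\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+\lambda_j}$ |

The first value is already attained at bounded width, so growing the width to $n^{1.99}$ gains nothing. In the factor model, that value is the lower envelope of the two curves that cross at $\alpha_0$. The last value has no crossover.

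The main difficulty is that an arbitrary feature map need not have a full-rank design or a concentrated empirical covariance. We show that whenever the noise variance of the probe is $O(1/n)$, its leverage scores are close to the indicator of a deterministic region. The probe interpolates on that region. Elsewhere it pays a whole degree of freedom for each direction that it fits.

## 2 Related Work

Our setting is that of Tinati and Tu (2026). Two other works optimize the representation within restricted linear families, in proportional asymptotics. Sun et al. (2021) find optimal linear reweightings for minimum-norm interpolation, building on Wu and Xu (2020). Njaradi et al. (2026) optimize the number of principal components retained after pre-training. We optimize over all measurable feature maps and all ways of learning them.

The closest lower bound for general features is due to Holzmüller (2021), who builds on Mourtada (2022); see also Muthukumar et al. (2020). If $p\ge n$, the feature covariance is invertible and the design has full rank almost surely, he shows that the expected noise error is at least $\sigma^2n/(p+1-n)$. This already identifies $n^2$ as the width that a *full* interpolator needs for a parametric rate. It does not treat bias, and it is false without the rank assumption. Rank-deficient designs matter for our question, because they can be strictly optimal (Section 6.1). McRae et al. (2022) meet the scale $n^2$ in a different role, in the conditioning of Fourier Gram matrices.

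Our construction uses the known fact that many weak features act as a ridge penalty (Bartlett et al., 2020; Kobak et al., 2020; Haas et al., 2023). The summands $\min\{\lambda,\sigma^2\}$ and $\sigma^2\lambda/(\sigma^2+\lambda)$ are the classical ideal risks of projection and shrinkage (Donoho and Johnstone, 1994; see also Dhillon et al., 2013). The reduction from minimax to Bayes risk is standard Le Cam theory (van der Vaart, 1998). The new ingredients are the joint bias–variance bound for arbitrary features and the matching partially interpolating construction.

## 3 Problem Formulation

The pre-training sample consists of $m$ i.i.d. draws from $P_\eta$, where $\eta\in\mathbb R^{q_0}$ is a local coordinate and the instance of interest is $\eta=0$. The law $P_\eta$ determines a population representation $\phi_\eta:\mathcal X\to\mathbb R^k$. In the notation of Tinati and Tu, $\phi_\eta=\phi(\cdot,\Omega(\eta))$ with $\Omega(\eta)$ the population descriptor, so group symmetries have already been factored out. The vector $\eta$ may include nuisance parameters.

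Independently, we observe $n$ i.i.d. labeled pairs with

$$X\sim\mu,\qquad Y=f(X)+\varepsilon,\qquad f=\theta^\top\phi_\eta,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=\sigma^2>0 .$$

The task $\theta$ has a distribution $\nu$, and a point mass gives the single-task setting. The law $\mu$ does not depend on $\eta$, except in Proposition 5.4. Throughout, $m/n\to\alpha\in(0,\infty)$.

**Assumption 3.1.**

1. The family $P_\eta$ is differentiable in quadratic mean at $0$, with invertible Fisher information $\mathcal I$.
2. The map $\eta\mapsto\phi_\eta\in L^2(\mu;\mathbb R^k)$ has a Fréchet derivative $\dot\phi$ at $0$, and the coordinates of $\phi_0$ are linearly independent.
3. The measure $\mu$ is nonatomic, and $\nu$ has a finite second moment.

**Notation.** We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $|\cdot|$ for the Euclidean norm, and $M^+$ for the pseudoinverse. After a fixed linear change of $\theta$, we take the coordinates of $\phi_0$ to be orthonormal.

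A *pre-training procedure of width $p$* is any measurable, possibly randomized, map from the pre-training sample to a feature map $\psi\in L^2(\mu;\mathbb R^p)$. It may depend on $n$, $\sigma$, $\mu$, $\nu$ and the model. The probe is

$$\hat f(x)=\psi(x)^\top\Phi^+y,$$

where $\Phi$ has rows $\psi(X_i)^\top$ and $y$ is the label vector. As in Tinati and Tu, the loss is the scaled conditional excess risk

$$\mathcal E=n\,\mathbb E\big[\|\hat f-f\|^2\,\big|\,\psi,X_{1:n}\big].$$

A procedure that ignores its data and outputs $\phi_0$ does well at $\eta=0$. To exclude such superefficiency we use the local worst-case risk

$$\mathfrak R_{n,c}=\sup_{|u|,|v|\le c}\int\mathbb E_{\theta+u/\sqrt n,\ \eta=v/\sqrt n}\,[\mathcal E\wedge c]\;\nu(d\theta).$$

The truncation makes our lower bound apply to the means of limit laws such as (1.1), with no uniform integrability assumption. It then applies to expected risks as well.

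> **Goal.** For widths with $p_n/n^2\to\kappa\in[0,\infty]$, find the smallest value of $\lim_{c\to\infty}\liminf_{n\to\infty}\mathfrak R_{n,c}$ over all sequences of pre-training procedures.

## 4 Structure of the Least-Squares Probe

In this section $\psi$ is fixed. Let $\mathcal H$ be the span of its coordinates and let $H=\Phi\Phi^+$ be the hat matrix. The probe is $\hat f(x)=w(x)^\top y$ with $w(x)=(\Phi^+)^\top\psi(x)$.

For $g:\mathcal X\to\mathbb R^q$ with orthonormal coordinates, let $G$ have rows $g(X_i)^\top$, and define

$$V=n\int|w|^2\,d\mu,\qquad e(x)=g(x)-G^\top w(x),\qquad C=\int ee^\top d\mu .$$

If $\sqrt n f=b^\top g$, then $\mathcal E=\sigma^2V+b^\top Cb$.

### 4.1 A Zero–One Law for Leverage

Write $S_j=\operatorname{span}\{\psi(X_1),\dots,\psi(X_j)\}$. Call a sample point *isolated* if its feature vector is outside the span of the others. These are the points with $H_{ii}=1$, whose labels are always interpolated. Let $\Delta$ be the diagonal matrix that indicates them. Then $H-\Delta$ is an orthogonal projector.

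Let $X=X_{n+1}$ be a fresh input and let $h$ be its leverage in the enlarged sample. Put

$$\rho(x)=\mathbb P\big(\psi(x)\in S_{n-1}\big).$$

**Lemma 4.1 (Zero–one law).** *Let $n\ge2$ and $\epsilon=\mathbb E[h\mathbf 1\{h<1\}]$. Then $\int\rho(1-\rho)\,d\mu\le4\epsilon$. Moreover, there is an event $\mathcal A$ on which $\Delta w(X)=0$, such that*

$$\mathbb E|\mathbf 1_{\mathcal A}-\rho(X)|\le12\epsilon,\qquad \mathbb E|\mathbf 1_{\mathcal A}-(1-h)|\le5\epsilon .$$

We will see that $\epsilon\to0$ when $V$ stays bounded. Up to a vanishing fraction, the isolated points are then the sample points in the deterministic region $\{\rho<1/2\}$.

### 4.2 A Bias–Variance Inequality for Arbitrary Features

For $s\in[0,1]$ and matrices $A,T\succeq0$ with $R:=I-A-T\succeq0$, define

$$F_\kappa(s,A,T;\Gamma)=\frac{\sigma^2s^2}{\kappa}+\sigma^2\operatorname{rank}T+\operatorname{tr}(\Gamma R)+\operatorname{tr}\Big[A\big(\Gamma^++\sigma^{-2}(A+T)\big)^{-1}\Big]. \tag{4.1}$$

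We use the conventions $0/0=0$, $s^2/0=\infty$ for $s>0$, and $s^2/\infty=0$.

Here $s$ is the mass of the interpolated region and $A$ is the Gram matrix of $g$ on it. The matrices $T$ and $R$ are the fitted and unfitted parts of the Gram matrix on its complement. The four terms are, in order:

- the cost of interpolating noise;
- the degrees of freedom used off the region;
- the bias off the region;
- the Bayes risk on the region.

**Proposition 4.2.** *For each $n$, let $\mu_n$ be a probability measure and let $\psi_n\in L^2(\mu_n;\mathbb R^{p_n})$, with $p_n/n^2\to\kappa$. Let $g_n$ have $q$ orthonormal coordinates in $L^2(\mu_n)$, with $|g_n|^2$ uniformly integrable. Suppose that $\chi_n\in\{0,1\}$ are functions of the design such that $\mathbb E\chi_n\to1$ and $\sup_n\mathbb E[\chi_nV]<\infty$. Then, along a subsequence,*

$$\int(1-\rho)\,d\mu_n\to s,\qquad\int(1-\rho)g_ng_n^\top d\mu_n\to A,$$

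*and there is a matrix $0\preceq T\preceq I-A$ such that the following hold.*

*(i) For every $\Gamma\succ0$,*
$$\liminf\mathbb E\big[\chi_n(\sigma^2V+\operatorname{tr}\Gamma C)\big]\ge F_\kappa(s,A,T;\Gamma).$$

*(ii) If $\kappa=0$, then*
$$\liminf\Big(\mathbb E[\chi_nV]+\sum_{j=1}^q\operatorname{dist}_{L^2(\mu_n)}(g_{n,j},\mathcal H)^2\Big)\ge q.$$

Part (ii) says that below width $n^2$, each unit of approximation error removed costs a unit of variance. The proofs of both results are in Appendix A.

## 5 Main Result: The Optimal Risk at Every Width

### 5.1 Operator Notation

Let $\mathcal H_\star$ be the span of the coordinates of $\phi_0$, and let $\Pi_\star$ be its orthogonal projector. Define

$$\mathcal L_\theta v=-(I-\Pi_\star)\,\theta^\top\dot\phi[v],\qquad \Lambda=\frac1\alpha\int\mathcal L_\theta\,\mathcal I^{-1}\mathcal L_\theta^*\;\nu(d\theta). \tag{5.1}$$

The map $\mathcal L_\theta$ is the residual map of (1.1), written in the coordinate $\eta$. Let $\lambda_1\ge\dots\ge\lambda_\ell>0$ be the nonzero eigenvalues of $\Lambda$. Set $\mathcal V=\mathcal H_\star\oplus\operatorname{range}\Lambda$ and $q=k+\ell$.

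Let $g$ list the coordinates of $\phi_0$ followed by orthonormal eigenfunctions of $\Lambda$. In this basis of $\mathcal V$, we identify $\Lambda$ with $\operatorname{diag}(0_k,\lambda_1,\dots,\lambda_\ell)$. Define

$$\mathcal F=\Big\{(s,A,T):\ s=\mu(U)\text{ and }A=\int_Ugg^\top d\mu\text{ for some }U,\quad 0\preceq T\preceq I-A\Big\}.$$

Lyapunov's convexity theorem (see Lindenstrauss, 1966) says that the pairs $(s,A)$ above form a compact set. It also says that this set equals $\{(\int\tau\,d\mu,\int\tau gg^\top d\mu):0\le\tau\le1\}$.

Let $\mathcal F_0\subset\mathcal F$ consist of the triples for which the first $k$ rows and columns of $R$ vanish. Put

$$\mathcal R(\kappa)=\min_{(s,A,T)\in\mathcal F_0}F_\kappa(s,A,T;\Lambda). \tag{5.2}$$

On $\mathcal F_0$ the matrix $A+T$ is block diagonal with first block $I_k$, so the inverse in (4.1) exists. The minimum is attained because the objective is lower semicontinuous.

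**Assumption 5.1.** No nonzero function in $\mathcal V$ vanishes on a set of positive measure.

This holds whenever $\mathcal V$ consists of real-analytic functions on $\mathbb R^d$ and $\mu$ has a density. The lower bound does not need it.

### 5.2 The Local Asymptotic Minimax Risk

> **Theorem 5.2 (Main result).** *Suppose Assumption 3.1 holds, $p_n\ge q$, and $p_n/n^2\to\kappa\in[0,\infty]$.*
>
> *(a) Every sequence of pre-training procedures of width $p_n$ satisfies*
> $$\lim_{c\to\infty}\liminf_{n\to\infty}\mathfrak R_{n,c}\ge\mathcal R(\kappa).$$
>
> *(b) If $\kappa\in\{0,\infty\}$ or Assumption 5.1 holds, some sequence of procedures of width $p_n$ satisfies $\limsup_n\mathfrak R_{n,c}\le\mathcal R(\kappa)$ for every $c$.*

Part (a) is proved in Appendix B and part (b) in Appendix C. The formula is explicit at both ends of the width scale.

**Corollary 5.3.** *We have*

$$\mathcal R(0)=\sigma^2k+\sum_{j=1}^\ell\min\{\lambda_j,\sigma^2\},\qquad \mathcal R(\infty)=\sigma^2k+\sum_{j=1}^\ell\frac{\sigma^2\lambda_j}{\sigma^2+\lambda_j}.$$

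*If $\ell\ge1$ and Assumption 5.1 holds, there is a $\kappa_0<\infty$ such that*

$$\mathcal R(\kappa)=\mathcal R(\infty)+\sigma^2/\kappa\qquad\text{for all }\kappa\ge\kappa_0 .$$

*For a single task with Gaussian noise, $\mathcal R(\infty)$ is also the local asymptotic minimax value of $n\,\mathbb E\|\hat f-f\|^2$ given by the Hájek–Le Cam bound for arbitrary estimators based on both samples.*

Under the hypotheses of the corollary, a frozen representation can therefore match the best joint training if and only if $p_n/n^2\to\infty$.

**Comparison with the two-stage limit.** Consider a single task and write $\lambda_j=\omega_j/\alpha$. The downstream-only baseline of Tinati and Tu has limiting risk $\sigma^2q$. Their two-stage estimator with efficient pre-training has mean limiting risk $\sigma^2k+\sum_j\lambda_j$. Among procedures of width $o(n^2)$ there are three regimes.

- If $\alpha\ge\omega_1/\sigma^2$, the two-stage limit cannot be improved.
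- If $\alpha\le\omega_\ell/\sigma^2$, no pre-training procedure improves on the baseline.
- For $\alpha$ strictly between these values, both are strictly suboptimal.

In contrast, $\mathcal R(\infty)$ is strictly below both for every $\alpha$ when $\ell\ge1$. We always have $\mathcal R(0)<2\mathcal R(\infty)$, and Section 6.1 shows that the factor $2$ is sharp.

**Covariate laws tied to pre-training.** In some models the downstream covariate law is $\mu_\eta$, with $\mu_0=\mu$, so the design itself carries information about $\eta$. The lower bound below width $n^2$ persists.

**Proposition 5.4.** *Suppose Assumption 3.1 holds, and there are sets $\mathcal X_n$ such that, for each fixed $v$,*

$$\mu_{v/\sqrt n}(\mathcal X_n^c)=o(1/n)\qquad\text{and}\qquad d\mu_{v/\sqrt n}/d\mu\to1\ \text{ uniformly on }\mathcal X_n .$$

*Then Theorem 5.2(a) with $\kappa=0$ holds when the training and test inputs have law $\mu_\eta$. The noise variance may also depend continuously on the local parameters, with value $\sigma^2$ at the center.*

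For smoothly parametrized Gaussian laws and finite Gaussian location mixtures, one may take $\mathcal X_n=\{|x|\le\log n\}$. Corollary 5.3 and Proposition 5.4 are proved in Appendix D.

## 6 Examples

### 6.1 Factor Model Pre-training

Let the unlabeled data be $\mathcal N(0,I_d+M)$, where $M\succeq0$ has rank $k<d$. Write $M_\star=A_\star A_\star^\top=U_1\Sigma_\star U_1^\top$, complete $U_1$ to an orthogonal matrix $[U_1\ U_2]$, and let $\mu=\mathcal N(0,I_d+M_\star)$. The features span $\{x\mapsto a^\top x:a\in\operatorname{range}M\}$. The target is $w_\star^\top x$ with $w_\star=(I_d+M_\star)^{-1}A_\star\beta_\star\ne0$.

For a tangent direction $\dot M$, put $E=U_2^\top\dot MU_1$. To first order, the range of $M$ becomes that of $U_1+U_2E\Sigma_\star^{-1}$. Hence

$$\mathcal L(\dot M)(x)=-x^\top U_2E\,\Sigma_\star^{-1}U_1^\top w_\star .$$

In the Fisher form $\frac12\operatorname{tr}[((I_d+M_\star)^{-1}\dot M)^2]$, the block $E$ is orthogonal to the other coordinates and contributes $\operatorname{tr}[E(I_k+\Sigma_\star)^{-1}E^\top]$. Since $U_2^\top X$ is standard normal, $\ell=d-k$ and all the $\lambda_j$ equal

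$$\lambda=\omega/\alpha,\qquad \omega=\big|\Sigma_\star^{-1}(I_k+\Sigma_\star)^{-1/2}U_1^\top A_\star\beta_\star\big|^2 .$$

The constant printed in Section 6.2 of Tinati and Tu lacks the factor $\Sigma_\star^{-1}$. Their derivation discards the derivative of the local section, which also moves the range.

Corollary 5.3 gives

$$\mathcal R(0)=\min\Big\{\sigma^2k+\frac{(d-k)\omega}{\alpha},\ \sigma^2d\Big\}.$$

This is the smaller of the two-stage risk and the risk of least squares on the raw inputs. The crossover at $\alpha_0=\omega/\sigma^2$ is therefore unavoidable at width $o(n^2)$. By Proposition 5.4, this remains true when both stages share the covariate law.

At the crossover, $\mathcal R(\infty)=\sigma^2(d+k)/2$. The ratio $\mathcal R(0)/\mathcal R(\infty)$ thus tends to $2$ as $d/k\to\infty$.

**Partial interpolation can be strictly optimal.** Let $k=1$ and $\lambda\le\sigma^2$. The vector $g(X)$ is standard normal. Take $U=\{|g_1|\le\delta,\ |g_2|\ge t\}$. Then $A$ is diagonal, with $A_{11}\le\delta^2s$ and $A_{22}\ge t^2s$. With $T=\operatorname{diag}(1-A_{11},0,\dots,0)$,

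$$F_\kappa-\mathcal R(0)=\frac{\sigma^2s^2}\kappa+\sigma^2A_{11}-\sum_{j\ge2}\frac{\lambda^2A_{jj}^2}{\sigma^2+\lambda A_{jj}}\le s^2\Big(\frac{\sigma^2}\kappa+\frac{\sigma^2\delta^2}{s}-\frac{\lambda^2t^4}{\sigma^2+\lambda}\Big).$$

For any $\kappa>0$, choose $t$ large and then let $\delta\to0$, so that $s\asymp\delta$. The right side becomes negative. Thus $\mathcal R(\kappa)<\mathcal R(0)$ for *every* $\kappa>0$, and the condition $p=o(n^2)$ is sharp on this single instance. For small $\kappa$, the choice $s=1$ costs at least $\sigma^2/\kappa>\mathcal R(0)$, so every minimizer has $0<s<1$.

### 6.2 Linear Spectral Pre-training

Let the positive pair $(x,x^+)$ be Gaussian with identity marginal covariances and an unknown symmetric cross-covariance. At the instance of interest, let the cross-covariance be $\operatorname{diag}(c_i)$ with

$$1>c_1\ge\dots\ge c_k>c_{k+1}\ge\dots\ge c_d\ge0 .$$

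The population features span its top $k$ eigendirections. Take $\mu=\mathcal N(0,I_d)$ and $f(x)=\sum_{i\le k}\beta_i\sqrt{c_i}\,x_i$.

The vectors $(x\pm x^+)/\sqrt2$ are independent with covariances $I\pm\operatorname{diag}(c_i)$. The Fisher information is therefore diagonal in the entries of the cross-covariance. For the entry $(i,j)$ with $i\le k<j$, it equals $2(1+c_ic_j)/[(1-c_i^2)(1-c_j^2)]$. Perturbing that entry turns direction $i$ toward direction $j$ at rate $1/(c_i-c_j)$. Hence each $x_j$ with $j>k$ is an eigenfunction of $\Lambda$, with eigenvalue

$$\frac1\alpha\sum_{i\le k}\frac{\beta_i^2c_i(1-c_i^2)(1-c_j^2)}{2(1+c_ic_j)(c_i-c_j)^2}.$$

Inserting these values in Corollary 5.3 gives the best risk over all contrastive or non-contrastive losses and all encoders. Additional independent negatives do not change it, because their law does not depend on the parameter.

## 7 Conclusion and Discussion

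We determined how much the risk of the two-stage pipeline can be reduced while its downstream stage stays fixed. Below width $n^2$, it is optimal to estimate the representation efficiently and append the directions in which its error exceeds the noise level. Any further gain requires interpolation on a set of positive mass.

The threshold is specific to unpenalized least squares. With a suitable quadratic penalty, $q$ features attain $\mathcal R(\infty)$ (see the end of Appendix C). Theorem 5.2 can thus be read as the exact price, in width, of replacing that penalty by implicit regularization.

Our optimal procedures use the local model and are not proposed as practical encoders. We have not determined the constant for $\kappa>0$ when the covariate law depends on $\eta$, or for singular population representations.

## Appendix A: Proofs for Section 4

### A.1 Linear-algebra preliminaries

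The pseudoinverse identities give the following facts.

- Each coordinate of $w$ lies in $\mathcal H$, and $Hw=w$.
- The vector $w(X_i)$ is the $i$th column of $H$.
- If $\psi(x)\in S_n$, then $\psi(x)=\sum_iw_i(x)\psi(X_i)$.

Let $\tilde H$ be the hat matrix of $X_1,\dots,X_{n+1}$, and write $w=w(X)$. Then

$$I-\tilde H=\begin{pmatrix}I-H&0\\0&0\end{pmatrix}+(1-h)\begin{pmatrix}-w\\1\end{pmatrix}\begin{pmatrix}-w\\1\end{pmatrix}^{\!\top}. \tag{A.1}$$

Indeed, if $\psi(X)\notin S_n$, the enlarged column space is $\operatorname{range}H\times\mathbb R$ and $h=1$. Otherwise it is $\{(z,w^\top z):z\in\operatorname{range}H\}$. Its orthogonal complement is then the orthogonal sum of $\ker H\times\{0\}$ and the line through $(-w,1)$. This gives (A.1) with $h=|w|^2/(1+|w|^2)$. In both cases,

$$h\mathbf 1\{h<1\}\le|w(X)|^2. \tag{A.2}$$

### A.2 Proof of Lemma 4.1

Let $J$ index the non-isolated points of the enlarged sample. The matrix $\tilde H$ is block diagonal, and its $J$-block is the hat matrix of the points in $J$. Their feature vectors therefore span a space of dimension $\sum_{i\in J}\tilde H_{ii}$. By exchangeability, this dimension has mean $(n+1)\epsilon$.

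We use a counting argument familiar from random sampling in matroids (cf. Karger, 1998). For $0\le j\le n$, let $\pi_j=\mathbb P(\psi(X)\in S_n\setminus S_j)$, with $S_0=\{0\}$. This sequence is nonincreasing. Exchanging $X$ and $X_{j+1}$ gives

$$\pi_j=\mathbb P\big(j+1\in J,\ \psi(X_{j+1})\notin S_j\big).$$

The vectors $\psi(X_{j+1})$ for which this event occurs are linearly independent and have indices in $J$. Thus $\sum_j\pi_j\le(n+1)\epsilon$. For $j=\lfloor n/2\rfloor$ we obtain $\pi_j\le(n+1)\epsilon/(j+1)\le2\epsilon$.

For this $j$, let $S'$ be the span of $\psi(X_{j+1}),\dots,\psi(X_{2j})$, and set

$$\mathcal A=\{\psi(X)\in S_j\cap S'\}\ \subset\ \mathcal A_1=\{\psi(X)\in S_{n-1}\}\ \subset\ \mathcal A_2=\{h<1\}.$$

A union bound gives $\mathbb P(\mathcal A_2\setminus\mathcal A)\le4\epsilon$. The spaces $S_j$ and $S'$ are independent and identically distributed, so $\mathbb P(\mathcal A\mid X)\le\rho(X)^2$. Also $\mathbb P(\mathcal A_1\mid X)=\rho(X)$. It follows that $\int\rho(1-\rho)\,d\mu\le4\epsilon$.

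The two displayed bounds of the lemma now follow from the triangle inequality and

$$\mathbb E|\mathbf 1_{\mathcal A_1}-\rho(X)|=2\int\rho(1-\rho)\,d\mu\le8\epsilon,\qquad \mathbb E|\mathbf 1_{\mathcal A_2}-(1-h)|=\epsilon .$$

Finally, fix $i\le n$. On $\mathcal A$, the vector $\psi(X)$ lies in the span of the training features other than $\psi(X_i)$, since one of the two halves omits $i$. Reducing $\psi(X)=\sum_lw_l(X)\psi(X_l)$ modulo that span shows that $w_i(X)=0$ if $i$ is isolated. ∎

### A.3 Proof of Proposition 4.2

We drop the index $n$ from $\mu_n,g_n,\chi_n$. Uniform integrability gives $G^\top G/n\to I$ in probability. By decreasing $\chi$, we may assume that $G^\top G\preceq2nI$ when $\chi=1$.

Put $K=(H-\Delta)G$. The vectors $\chi G^\top w(X)$, $\chi K^\top w(X)$ and $\chi e(X)$ are then bounded in $L^2(\mathbb P)$. By (A.2),

$$\epsilon\le\mathbb E(1-\chi)+\mathbb E[\chi V]/n\to0 .$$

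We will repeatedly use the following consequence of Cauchy–Schwarz and uniform integrability:

$$\sup_n\mathbb E|Y_n|^2<\infty,\quad|\delta_n|\le1,\quad\mathbb E|\delta_n|\to0\quad\Longrightarrow\quad\mathbb E\big[|\delta_n||Y_n||g(X)|\big]\to0. \tag{A.3}$$

**Step 1: the limiting matrices.** Define

$$A_n=\tfrac1n\mathbb E[G^\top\Delta G],\qquad T_n=\tfrac1n\mathbb E[K^\top K],\qquad R_n=\tfrac1n\mathbb E[G^\top(I-H)G].$$

These matrices are positive semidefinite and sum to $I$. Since $\mathbb E[\Delta_{ii}\mid X_i]=1-\rho(X_i)$, we have $A_n=\int(1-\rho)gg^\top d\mu$.

Let $\bar g\in\mathcal H^q$ be a coordinatewise projection of $g$ onto $\mathcal H$ in the weighted space $L^2(\rho\,d\mu)$. Set $B_n=\int\rho\,\bar g\bar g^\top d\mu$, so that

$$\int\rho\,(g-\bar g)(g-\bar g)^\top d\mu=I-A_n-B_n .$$

Let $\bar G$ have rows $\bar g(X_i)^\top$. Because $(I-H)\bar G=0$ and $I-H\preceq I-\Delta$,

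$$G^\top(I-H)G\preceq(G-\bar G)^\top(I-\Delta)(G-\bar G).$$

Taking expectations gives $R_n\preceq I-A_n-B_n$, that is,

$$B_n\preceq T_n. \tag{A.4}$$

Pass to a subsequence along which $\int(1-\rho)\,d\mu\to s$ and $(A_n,T_n,R_n,B_n)\to(A,T,R,B)$.

**Step 2: from training points to test points.** In this step all functions are evaluated at $X$. Let $\tilde G$ be $G$ with the row $g(X)^\top$ appended. By (A.1), the last row of $(I-\tilde H)\tilde G$ is $(1-h)e^\top$. Exchangeability gives $\mathbb E|(1-h)e|^2\le q$. Together with (A.1), it also gives

$$\mathbb E[(1-h)eg^\top]=\frac{\mathbb E[\tilde G^\top(I-\tilde H)\tilde G]}{n+1}=\frac{n}{n+1}R_n+\frac{\mathbb E[(1-h)ee^\top]}{n+1}.$$

The last term tends to zero. Its part on $\{\chi=1\}$ is $O(1/n)$. On $\{\chi=0\}$ we use $(1-h)ee^\top\preceq\tilde G^\top\tilde G$ and the uniform integrability of $\tilde G^\top\tilde G/(n+1)$.

On $\mathcal A$ we have $K^\top w=G^\top w=g-e$. Lemma 4.1 and (A.3) now yield

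$$\begin{aligned}\mathbb E[\chi\rho\,K^\top w\,g^\top]&=\mathbb E[\chi\mathbf 1_{\mathcal A}(g-e)g^\top]+o(1)\\&=\mathbb E[\chi(1-h)(g-e)g^\top]+o(1)\\&=\mathbb E[(1-h)(g-e)g^\top]+o(1)\\&=(I-A_n)-R_n+o(1).\end{aligned}$$

Given the design, the coordinates of $K^\top w(\cdot)$ lie in $\mathcal H$. We may therefore replace $g$ by $\bar g$ on the left without changing its value. Hence

$$\mathbb E[\chi\rho\,K^\top w\,\bar g^\top]\to T. \tag{A.5}$$

**Step 3: splitting the risk.** Let $Q$ be the orthogonal projector onto the span of the columns of $HG$ and $K$. Then $\operatorname{rank}Q\le2q$ and $QH=Q$. We write

$$\sigma^2V+\operatorname{tr}\Gamma C=\sigma^2V_1+\sigma^2V_2+\int\rho\,e^\top\Gamma e\,d\mu+\int(1-\rho)\big(\sigma^2n|Qw|^2+e^\top\Gamma e\big)d\mu,$$

where

$$V_1=n\int|(I-Q)w|^2d\mu,\qquad V_2=n\int\rho\,|Qw|^2d\mu .$$

We bound these four terms by the four terms of (4.1).

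*First term.* Let $\mathsf k$ be the sum of squares of an orthonormal basis of $\mathcal H$. Then $\int\mathsf k\,d\mu\le p_n$. Outside a single null set, $|u(x)|^2\le\mathsf k(x)\|u\|^2$ for all $u\in\mathcal H$. Applying this to the coordinates of $(I-Q)w$ gives

$$\operatorname{tr}\Delta-2q\le\operatorname{tr}(H-Q)=\sum_i\big[(I-Q)w(X_i)\big]_i\le\Big(\frac1n\sum_i\mathsf k(X_i)\Big)^{1/2}V_1^{1/2}.$$

Multiply by $\chi$, take expectations and use Cauchy–Schwarz. The result is $ns+o(n)\le(p_n\mathbb E[\chi V_1])^{1/2}$, so

$$\liminf\mathbb E[\chi V_1]\ge s^2/\kappa .$$

In particular, $\kappa=0$ forces $s=0$.

*Second term.* Expanding $|\sqrt n\,Qw-KT^+\bar g/\sqrt n|^2\ge0$ and using $QK=K$ gives

$$n|Qw|^2\ge2\bar g^\top T^+K^\top w-\bar g^\top T^+\frac{K^\top K}nT^+\bar g .$$

Multiply by $\chi\rho$ and take expectations, bounding $\chi$ by $1$ in the last term. By (A.5) and (A.4),

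$$\liminf\mathbb E[\chi V_2]\ge2\operatorname{tr}(T^+T)-\operatorname{tr}(T^+B)\ge\operatorname{rank}T .$$

*Third term.* The coordinates of $g-e$ lie in $\mathcal H$. By the definition of $\bar g$, for every design,

$$\int\rho\,ee^\top d\mu\succeq I-A_n-B_n\succeq R_n .$$

This term therefore contributes at least $\operatorname{tr}(\Gamma R)$ in the limit.

*Fourth term.* We have $e=g-(HG)^\top Qw$. Minimizing over the vector $Qw$ at each $x$ gives

$$\sigma^2n|Qw|^2+e^\top\Gamma e\ge g^\top\Big(\Gamma^{-1}+\frac{G^\top HG}{\sigma^2n}\Big)^{-1}g .$$

The inverse is at most $\Gamma$, so removing the factor $\chi$ changes the expected integral by $o(1)$. We have $\mathbb E[G^\top HG]/n=A_n+T_n$. By convexity of the matrix inverse and Jensen's inequality, the limiting contribution is at least $\operatorname{tr}[A(\Gamma^{-1}+\sigma^{-2}(A+T))^{-1}]$. This proves (i).

**Step 4: part (ii).** If $\kappa=0$, then $s=0$, and $A=0$ by uniform integrability. Since $\rho\le1$,

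$$\sum_j\operatorname{dist}(g_j,\mathcal H)^2\ge\operatorname{tr}(I-A_n-B_n)\to q-\operatorname{tr}B .$$

Moreover, $\liminf\mathbb E[\chi V]\ge\operatorname{rank}T\ge\operatorname{tr}T\ge\operatorname{tr}B$. Adding the two bounds proves (ii). ∎

## Appendix B: Proof of Theorem 5.2(a)

For $\Gamma\succ0$, write $F_\kappa^*(\Gamma)=\min_{\mathcal F}F_\kappa(\,\cdot\,;\Gamma)$. The triple $(0,0,I)$ shows that $F_\kappa^*(\Gamma)\le\sigma^2q$.

**Step 1: a bound that is uniform over feature maps.** We claim that

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\psi}\ \mathbb E\big[(\sigma^2V+\operatorname{tr}\Gamma C)\wedge M\big]\ge F_\kappa^*(\Gamma), \tag{B.1}$$

where the infimum runs over maps of width $p_n$.

If this fails, then along a subsequence there are $M_n\to\infty$ and $\psi_n$ for which the expectation is at most $F_\kappa^*(\Gamma)-\delta$, for some $\delta>0$. Take $\chi_n=\mathbf 1\{\sigma^2V+\operatorname{tr}\Gamma C\le M_n\}$. Markov's inequality gives $\mathbb E\chi_n\to1$, so Proposition 4.2 applies. The resulting triple lies in $\mathcal F$ by Lyapunov's theorem, and part (i) gives a contradiction.

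**Step 2: linearization.** All the ranges of the $\mathcal L_\theta$ lie in one finite-dimensional space. By (5.1), $\operatorname{range}\mathcal L_\theta\subset\operatorname{range}\Lambda$ for $\nu$-almost every $\theta$. For such $\theta$, define $D_\theta\in\mathbb R^{q\times q_0}$ by $\theta^\top\dot\phi[v]=(D_\theta v)^\top g$. At the local parameter $(u,v)$,

$$\sqrt nf=b^\top g+r_n,\qquad b=(\sqrt n\,\theta+u,\,0)+D_\theta v,\qquad\|r_n\|\to0 .$$

Let $\|r_n\|_n^2=n^{-1}\sum_ir_n(X_i)^2$. By Cauchy–Schwarz, the probe fitted to the values of $r_n$ has norm at most $\sqrt V\|r_n\|_n$. If $\sigma^2V>M$, both truncated losses below equal $M$. Comparing their square roots in the remaining case gives, for every $\psi$,

$$\mathbb E\big|\mathcal E\wedge M-(\sigma^2V+b^\top Cb)\wedge M\big|\le2\sqrt M\,\big(1+\sqrt M/\sigma\big)\|r_n\| .$$

Give $(u,v)$ the prior $\mathcal N(0,\tau I)$, independently of $\theta\sim\nu$. The truncated loss is bounded, so the prior mass outside $\{|u|,|v|\le c\}$ is negligible as $c\to\infty$. By dominated convergence, for every $M$ and $\tau$,

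$$\lim_c\liminf_n\mathfrak R_{n,c}\ge\liminf_n\mathbb E\big[(\sigma^2V+b^\top Cb)\wedge M\big], \tag{B.2}$$

where the expectation on the right includes the prior.

**Step 3: the Gaussian posterior.** Differentiability in quadratic mean implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2). That is, under $P_0$ the likelihood ratio $L_n(v)$ of the pre-training sample satisfies

$$\log L_n(v)=v^\top\xi_n-\tfrac\alpha2v^\top\mathcal Iv+o_P(1),\qquad\xi_n\rightsquigarrow\mathcal N(0,\alpha\mathcal I).$$

Set $\tilde L_n(v)=\mathbf 1\{|\xi_n|\le N\}\exp(v^\top\xi_n-\frac\alpha2v^\top\mathcal Iv)$. For fixed $N$ this is bounded uniformly in $n$ and $v$, and $\mathbb E_0(\tilde L_n(v)-L_n(v))_+\to0$. Replacing the law of the pre-training sample by $\tilde L_n(v)\,dP_0^{\otimes m}$ therefore raises the expectation in (B.2) by at most $o(1)$.

Completing the square, $\tilde L_n(v)$ times the prior of $v$ equals

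$$\zeta_N(\xi_n)\,\mathcal N(\Sigma_\tau\xi_n,\Sigma_\tau)(dv),\qquad\Sigma_\tau=(\tau^{-1}I+\alpha\mathcal I)^{-1},$$

where the normalizing factor satisfies $\lim_N\lim_n\mathbb E_0\zeta_N(\xi_n)=1$.

Under this measure, condition on the pre-training sample, the procedure's randomness, the downstream design and $\theta$. Then $V$ and $C$ are fixed, and $b$ is Gaussian with covariance

$$\Gamma_{\tau,\theta}=\tau P_\star+D_\theta\Sigma_\tau D_\theta^\top,\qquad P_\star=\operatorname{diag}(I_k,0).$$

Anderson's inequality (1955) says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Centering $b$ therefore cannot increase the expected loss. After averaging over $\theta$, we are left with a vector $b_0$ whose law does not depend on $n$ or on the data. Its second moment is $\Gamma_\tau=\int\Gamma_{\tau,\theta}\,\nu(d\theta)$, which is positive definite by the definition of $\mathcal V$.

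Given $\delta>0$, choose $N'\ge1$ so that the event $\mathcal B=\{b_0b_0^\top\preceq N'\Gamma_\tau\}$ satisfies

$$\mathbb P(\mathcal B)\ge1-\delta,\qquad\mathbb E[b_0b_0^\top\mathbf 1_{\mathcal B}]\succeq(1-\delta)\Gamma_\tau .$$

Put $Y=\sigma^2V+b_0^\top Cb_0$ and $\bar Y=\sigma^2V+\operatorname{tr}\Gamma_\tau C$. On $\mathcal B$ we have $Y\le N'\bar Y$, so $Y\wedge M\ge Y\min\{1,M/(N'\bar Y)\}$. Hence

$$\mathbb E_{b_0}[Y\wedge M]\ge(1-\delta)\big(\bar Y\wedge(M/N')\big).$$

The design is independent of $\psi$, so (B.1) applies conditionally on $\psi$. Let $n$, $N$ and $M$ tend to infinity in this order, and then let $\delta\to0$. We obtain

$$\lim_c\liminf_n\mathfrak R_{n,c}\ge F_\kappa^*(\Gamma_\tau)\qquad\text{for every }\tau .$$

**Step 4: removing the prior.** As $\tau\to\infty$,

$$\Gamma_\tau-\tau P_\star\to\alpha^{-1}\int D_\theta\mathcal I^{-1}D_\theta^\top\,\nu(d\theta).$$

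The lower right $\ell\times\ell$ block of this limit is $\operatorname{diag}(\lambda_j)$. Block inversion gives $\Gamma_\tau^{-1}\to\Lambda^+$.

A minimizer for $\Gamma_\tau$ satisfies $\tau\operatorname{tr}(P_\star R)\le\sigma^2q$. Every limit point of minimizers therefore lies in $\mathcal F_0$. Along a convergent subsequence, the third term of (4.1) has lower limit at least $\operatorname{tr}(\Lambda R)$. The fourth term converges, and the first two are lower semicontinuous. Thus $\liminf_\tau F_\kappa^*(\Gamma_\tau)\ge\mathcal R(\kappa)$. ∎

## Appendix C: Proof of Theorem 5.2(b)

### C.1 The representation

Choose a minimizer $(s,A,T)$ of (5.2) and a corresponding set $U$. If $\kappa=0$, then $s=0$. If $\kappa=\infty$, we choose $s=1$, which is optimal by Appendix D.1. Put $t=\operatorname{rank}T$ and $\bar A=I-A$.

Suppose first that $s<1$. Then $\bar A\succ0$, either because $s=0$ or by Assumption 5.1. Replace $\bar A^{-1/2}T\bar A^{-1/2}$ by the projector onto its range. This raises $T$, preserves its rank and feasibility, and does not increase the objective. We may therefore write

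$$T=LL^\top,\qquad L\in\mathbb R^{q\times t},\qquad\bar L=\bar A^{-1}L,\qquad\bar L^\top\bar A\bar L=I_t .$$

For $b\in\mathbb R^k\times\{0\}$ we have $Rb=0$, and hence

$$\bar LL^\top b=b. \tag{C.1}$$

If $s=1$, then $t=0$. In that case take $U=\mathcal X$ and omit all terms involving $L$ or $\bar L$.

Let $\hat\eta$ be $\mathcal I^{-1}$ times the average pre-training score at $0$. By Le Cam's third lemma, under $\eta=v_n/\sqrt n$ with $v_n$ convergent,

$$\sqrt n\,\hat\eta-v_n\rightsquigarrow\mathcal N(0,\alpha^{-1}\mathcal I^{-1}).$$

Any other estimator with this property would serve. Define

$$\hat g=(\phi_{\hat\eta},g_{k+1},\dots,g_q),\qquad J=\Lambda^++\sigma^{-2}T+n^{-1}I .$$

If $s>0$, then $\kappa>0$, and $p'=p_n-2q$ satisfies $n/p'\to0$. Partition $U$ into $2^{p'}$ sets of equal mass. This gives a map $z:U\to\{\pm1/\sqrt{p'}\}^{p'}$ such that $z(X)$ is uniform given $X\in U$. The representation is

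$$\psi(x)=\begin{cases}\big(\bar L^\top\hat g(x),\ 0,\ 0\big),&x\notin U,\\[2pt]\big(\sigma^{-2}L^\top J^{-1}\hat g(x),\ (nJ)^{-1/2}\hat g(x),\ \sigma z(x)\big),&x\in U,\end{cases}$$

padded with zeros to width $p_n$. If $s=0$, take $U=\emptyset$, keep only the first block, and omit all terms on $U$ below.

### C.2 The probe in closed form

Let $G_0$ and $y_0$ collect the values of $\hat g$ and the labels off $U$. Let $G_1$, $Z$ and $y_1$ collect the values of $\hat g$, the values of $z$ and the labels on $U$. Since $\hat g\to g$ in $L^2$ in probability and $\hat g$ is independent of the design,

$$G_0^\top G_0/n\to\bar A,\qquad G_1^\top G_1/n\to A\qquad\text{in probability.}$$

A $p'\times n_1$ matrix of independent signs with $n_1\le n$ has all its singular values within $O_P(\sqrt n)$ of $\sqrt{p'}$ (Vershynin, 2018, Theorem 4.6.1). Therefore $W=(ZZ^\top)^{-1}$ exists with probability tending to one, and $\|W-I\|_{\rm op}\to0$ in probability.

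With coefficient blocks $(a,\beta,\gamma)$, the predictor is $a^\top\bar L^\top\hat g$ off $U$ and $\hat b^\top\hat g+\sigma\gamma^\top z$ on $U$, where

$$\hat b=\sigma^{-2}J^{-1}La+(nJ)^{-1/2}\beta .$$

The block $\gamma$ can fit any labels on $U$. Hence, with probability tending to one, every least-squares solution interpolates on $U$ and has

$$a=(\bar L^\top G_0^\top G_0\bar L)^{-1}\bar L^\top G_0^\top y_0 .$$

Given $\hat b$, the shortest interpolating $\gamma$ satisfies $\sigma\gamma=Z^\top W(y_1-G_1\hat b)$. Minimizing $|\beta|^2+|\gamma|^2$ over $\hat b$ then gives

$$\hat b=\sigma^{-2}\hat\Gamma\Big(La+\frac{G_1^\top Wy_1}n\Big),\qquad\hat\Gamma=\Big(J+\frac{G_1^\top WG_1}{\sigma^2n}\Big)^{-1}. \tag{C.2}$$

In probability, $\hat\Gamma\to\bar\Gamma:=(\Lambda^++\sigma^{-2}(A+T))^{-1}$. Finally, $\int_Uzz^\top d\mu=(s/p')I$, so for every vector $\xi$,

$$\|\mathbf 1_U\,z^\top Z^\top W\xi\|^2=(s/p')\,\xi^\top W\xi. \tag{C.3}$$

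### C.3 The limiting risk

Fix $\theta$ as in Step 2 of Appendix B, and a convergent sequence $(u_n,v_n)$. All limits below are in probability unless stated otherwise.

**Variance.** Given $\psi$ and the design,

$$n\operatorname{Cov}(a)\to\sigma^2I_t,\qquad n\operatorname{Cov}(\hat b)\to\sigma^{-2}\bar\Gamma(A+T)\bar\Gamma .$$

These contribute $\sigma^2t$ off $U$ and $\sigma^{-2}\operatorname{tr}[A\bar\Gamma(A+T)\bar\Gamma]$ on $U$.

Let $\varepsilon_1$ be the noise vector on $U$. By (C.3), the term $z^\top Z^\top W\varepsilon_1$ contributes $n\sigma^2(s/p')\operatorname{tr}W\to\sigma^2s^2/\kappa$. The term $z^\top Z^\top WG_1\hat b$ contributes $O_P(n/p')$, so it and its cross terms vanish.

One cross term remains. As a linear map of the noise, $\sqrt n\,\mathbf 1_U\hat b^\top\hat g$ has rank at most $q$ and operator norm $O_P(1)$. The map $\sqrt n\,\mathbf 1_Uz^\top Z^\top W\varepsilon_1$ has operator norm $O_P(\sqrt{n/p'})$. Their Hilbert–Schmidt inner product therefore tends to zero.

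**Bias.** Differentiability of $\phi_\eta$ gives

$$\sqrt nf=(b_1+b_2)^\top\hat g+r,\qquad b_1=(\sqrt n\,\theta+u_n,\,0),\qquad b_2=D_\theta(v_n-\sqrt n\,\hat\eta),$$

with $\|r\|=o_P(1)$. The variance calculation shows that $V=O_P(1)$. Thus $r$ is negligible, as in Step 2 of Appendix B. We treat the other two parts by linearity.

For the target $b_1^\top\hat g$, (C.1) shows that $a=L^\top b_1$ and that the fit off $U$ is exact. Since $\Lambda^+b_1=0$, (C.2) gives $\hat b=b_1-n^{-1}\hat\Gamma b_1=b_1+o_P(1)$.

For the target $b_2^\top\hat g$, we get

$$a=L^\top b_2+o_P(1),\qquad\hat b=b_2-\bar\Gamma\Lambda^+b_2+o_P(1).$$

Its squared error off $U$ is $b_2^\top(\bar A-T)b_2+o_P(1)=b_2^\top Rb_2+o_P(1)$. For both targets, the component along $z$ has squared norm $O_P(n/p')$ by (C.3).

**Conclusion.** Let $b\sim\mathcal N(0,\alpha^{-1}D_\theta\mathcal I^{-1}D_\theta^\top)$. We have shown that

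$$\mathcal E\rightsquigarrow\frac{\sigma^2s^2}\kappa+\sigma^2t+\sigma^{-2}\operatorname{tr}[A\bar\Gamma(A+T)\bar\Gamma]+b^\top\big(R+\Lambda^+\bar\Gamma A\bar\Gamma\Lambda^+\big)b .$$

The quadratic form involves only the last $\ell$ coordinates of $b$. Its mean, averaged over $\nu$, is therefore $\operatorname{tr}(\Lambda R)+\operatorname{tr}(A\bar\Gamma\Lambda^+\bar\Gamma)$. Since $\Lambda^++\sigma^{-2}(A+T)=\bar\Gamma^{-1}$, the averaged mean of the whole limit is $F_\kappa(s,A,T;\Lambda)=\mathcal R(\kappa)$.

This holds along every convergent sequence $(u_n,v_n)$. Compactness of $\{|u|,|v|\le c\}$ and bounded convergence give $\limsup_n\mathfrak R_{n,c}\le\mathcal R(\kappa)$. ∎

When $s=1$, formula (C.2) with $W=I$ is least squares on $\hat g$ with the penalty $n\sigma^2\hat b^\top J\hat b$. The same calculation without the terms in $z$ shows that this penalized probe attains $\mathcal R(\infty)$.

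## Appendix D: Remaining Proofs for Section 5

### D.1 Proof of Corollary 5.3

**The case $\kappa=0$.** Here $s=0$, $A=0$ and $T=\operatorname{diag}(I_k,T')$ with $0\preceq T'\preceq I$. Since $\operatorname{rank}T'\ge\operatorname{tr}T'$, the objective is at least

$$\sigma^2k+\sum_j\big[\sigma^2T'_{jj}+\lambda_j(1-T'_{jj})\big]\ge\sigma^2k+\sum_j\min\{\lambda_j,\sigma^2\}.$$

Equality holds for $T'=\operatorname{diag}(\mathbf 1\{\lambda_j>\sigma^2\})$.

**Large $\kappa$.** Let $\Gamma_0=(\Lambda^++\sigma^{-2}I)^{-1}$, whose trace is the claimed value of $\mathcal R(\infty)$. On $\mathcal F_0$, with $\bar\Gamma=(\Lambda^++\sigma^{-2}(A+T))^{-1}$,

$$F_\kappa-\operatorname{tr}\Gamma_0=\frac{\sigma^2s^2}\kappa+\big[\sigma^2\operatorname{rank}T-\operatorname{tr}\Gamma_0T\big]+\operatorname{tr}[(\Lambda-\Gamma_0)R]+\operatorname{tr}[A(\bar\Gamma-\Gamma_0)].$$

Each term is nonnegative. Indeed, $\Gamma_0\preceq\sigma^2I$ and $\bar\Gamma\succeq\Gamma_0$, while $R$ is supported on the last $\ell$ coordinates, where $\Lambda\succ\Gamma_0$. The last three terms vanish when $s=1$. This gives the formula for $\mathcal R(\infty)$, and shows that $s=1$ has value $\mathcal R(\infty)+\sigma^2/\kappa$.

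To obtain $\kappa_0$, it suffices to bound the sum of the two middle terms away from zero on $\{s<1\}$. With $c_0=\min\{\sigma^2,\lambda_\ell\}-(\Gamma_0)_{qq}>0$, that sum is at least

$$\sigma^2(\operatorname{rank}T-\operatorname{tr}T)+c_0\int_{U^c}g_q^2\,d\mu .$$

Suppose this tends to zero along a sequence with $s<1$. Assumption 5.1 forces $\mu(U^c)\to0$, and hence $\operatorname{tr}T\to0$. But $T_{11}=\int_{U^c}g_1^2\,d\mu>0$, so $\operatorname{rank}T\ge1$. This is a contradiction.

**Arbitrary estimators.** For a single task with Gaussian noise, the joint experiment is locally asymptotically normal in $(u,v)$. Its information form is

$$\alpha v^\top\mathcal Iv+\sigma^{-2}|b|^2,\qquad b=(u,0)+D_\theta v .$$

The Hájek–Le Cam theorem (van der Vaart, 1998, Chapter 8) bounds the local minimax squared error for $b$ below by the trace of its efficient covariance.

Use $(b_{1:k},v)$ as coordinates, and let $D'$ be the last $\ell$ rows of $D_\theta$. The information becomes $\operatorname{diag}(\sigma^{-2}I_k,\ \alpha\mathcal I+\sigma^{-2}D'^\top D')$. Since $D'(\alpha\mathcal I)^{-1}D'^\top=\operatorname{diag}(\lambda_j)$, the Woodbury identity shows that the efficient covariance of $b$ is $\Gamma_0$. ∎

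### D.2 Proof of Proposition 5.4

Fix $(\theta,u,v)$, and let $\mu_n$ be $\mu_{v/\sqrt n}$ conditioned on $\mathcal X_n$. Drawing the design from $\mu_n$ changes its law by $o(1)$ in total variation. Let $V'$ be the variance functional computed under $\mu_n$.

Project the coordinates of $g$ onto $\mathcal H$ in $L^2(\mu|_{\mathcal X_n})$, and let $C^0$ be the Gram matrix of the residuals. Then $0\preceq C^0\preceq I$. The matrix $C^0$ depends on $\psi$, but not on $v$ or on the design.

The test measure dominates both $(1-o(1))\mu_n$ and $(1-o(1))\mu|_{\mathcal X_n}$. The probe lies in $\mathcal H$, and the noise variance tends to $\sigma^2$. With $b$ as in Appendix B, we obtain, uniformly in $\psi$,

$$\mathcal E\wedge2M\ge(\sigma^2V')\wedge M+(b^\top C^0b)\wedge M-o(1).$$

Orthonormalize $g$ in $L^2(\mu_n)$. The required linear map tends to $I$, and uniform integrability is preserved because $\mu_n\le2\mu$ for large $n$. Proposition 4.2(ii) and the contradiction argument used for (B.1) give

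$$\lim_{M\to\infty}\liminf_n\ \inf_\psi\Big(\mathbb E\big[(\sigma^2V')\wedge M\big]-\sigma^2\operatorname{tr}(I-C^0)\Big)\ge0 .$$

The expression in parentheses is at least $-\sigma^2q$, so Fatou's lemma lets us integrate this bound against the prior. It therefore suffices to bound the Bayes risk for the loss

$$\big(\sigma^2\operatorname{tr}(I-C^0)+b^\top C^0b\big)\wedge M,$$

which no longer involves the design. Step 3 of Appendix B, with $(V,C)$ replaced by $(\operatorname{tr}(I-C^0),C^0)$, gives the lower bound

$$\min_{0\preceq C^0\preceq I}\big\{\sigma^2\operatorname{tr}(I-C^0)+\operatorname{tr}\Gamma_\tau C^0\big\}.$$

This affine function is minimized at a projector, where it equals $F_0(0,0,I-C^0;\Gamma_\tau)\ge F_0^*(\Gamma_\tau)$. Step 4 of Appendix B completes the proof. ∎
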